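\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\tA{\mathcal{A}}\def\tG{\mathcal{G}}\def\tR{\mathcal{R}}\def\tS{\mathcal{S}}
\def\tW{\mathcal{W}}\def\tX{\mathcal{X}}\def\tY{\mathcal{Y}}\def\tZ{\mathcal{Z}}

\title[The corruption that tensor-structured measurements survive]{On the computational advantage of tensor-structured measurements and the corruption it can survive}
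\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Face-splitting measurements of a tensor with $d\ge 3$ modes of dimension $n$ are cheap to store, and trimming makes their geometry comparable to that of dense measurements. For efficient decoding they can be much better than dense measurements, which appear to require $n^{d/2}$ rows. We determine how much corruption this advantage survives.

We give a trimmed hard thresholding algorithm that recovers all tensors of HOSVD rank $r$, in polynomial time, from one draw of $O(nr^2+r^{d+1})$ sub-Gaussian face-splitting measurements. It tolerates adversarial noise of relative size $c/\sqrt r$ together with a fraction $c/\sqrt{r\ln 2r}$ of arbitrary outliers. Then, we prove that the three orders $nr^2$, $r^{-1/2}$ and $(r\ln r)^{-1/2}$ are optimal in the low-degree polynomial model, although none of them is an information-theoretic limit. In particular, noise of relative size $C/\sqrt r$ brings back the full $n^{d/2}$ barrier.
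\end{abstract}
\maketitle

\section{Introduction}

A tensor with $d$ modes of dimension $n$ has $n^d$ entries, but if its HOSVD rank is $(r,\dots,r)$, then about $nr+r^d$ numbers describe it. Low-rank recovery aims to reconstruct such a tensor from a comparable number of data-oblivious linear measurements. Since a dense measurement is as large as the tensor itself, one prefers \emph{face-splitting} measurements, in which each row is a Kronecker product of $d$ short random vectors.

Suryanarayanan and Rebrova \cite{SR} showed that these measurements fail the restricted isometry property, and that trimming the rows with the largest responses restores norm preservation at nearly the sample size of dense measurements. They proposed a trimmed iterative hard thresholding method, TrimTIHT. Its analysis leaves one quantity uncontrolled and assumes an accurate thresholding operator. They also suggested studying trimmed methods under corrupted measurements.

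Dense measurements are the right benchmark for geometry, but they are a poor one for computation. Known efficient decoders need about $n^{d/2}$ of them, and there is evidence that this is unavoidable \cite{HWZ,LZ}. A Kronecker row carries more usable information, because the \emph{size} of its response is correlated with each factor separately. For Gaussian factors and one fixed well-conditioned tensor, results on multi-index models exploit this to learn from a number of rows nearly linear in $n$ \cite{CM,DLB}. However, this correlation weakens as the rank grows, so a small corruption might erase it.

This leads to two questions: \emph{(1) How many face-splitting measurements does an efficient decoder need in order to recover all tensors of rank $r$? (2) How much noise, and how many outliers, can the advantage over dense measurements survive?}

We make two contributions.
\begin{itemize}
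\item \emph{Uniform and robust recovery in polynomial time.} We show that TrimTIHT with exact thresholding diverges below order $n^{d/2}$ measurements. We then give a variant that converges globally from $O(nr^2+r^{d+1})$ measurements. It needs no assumption on conditioning or on the thresholding operator.
\item \emph{Matching computational thresholds.} We prove low-degree lower bounds that match the sample size, the noise tolerance and the outlier tolerance of this algorithm, for fixed $r$ and large $n$, up to factors independent of $r$.
\end{itemize}

\subsection{Paper structure and roadmap}
Section~\ref{sec:prelim} fixes the model and reviews earlier work. Section~\ref{sec:trim} studies what can be read from trimmed residuals, and Section~\ref{sec:alg} builds the algorithm from this. Section~\ref{sec:lower} contains the lower bounds. Together they give the following.

\begin{theorem}[Theorems~\ref{thm:main} and~\ref{thm:lower}, informal version]
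Fix $d\ge3$. Let the factors of the rows have i.i.d.\ standardized sub-Gaussian entries whose law is not supported on two points. If $m\gtrsim nr^2+r^{d+1}$, then with high probability a polynomial-time algorithm satisfies
\[
\|\tX^t-\tX^*\|_F\le 2^{-t}\|\tX^*\|_F+C\sqrt r\,\sigma
\]
simultaneously for all $\tX^*$ of HOSVD rank at most $(r,\dots,r)$, all noise of root mean square $\sigma$, and all choices of $cm/\sqrt{r\ln 2r}$ outliers.

For Gaussian factors, large fixed $r$ and $n\to\infty$, low-degree polynomials cannot even detect a random unit-norm tensor of this rank from
\begin{enumerate}
\item[(a)] $0.49\,nr^2$ exact measurements,
\item[(b)] $n^{d/2-0.01}$ measurements with noise of size $C/\sqrt r$, or
\item[(c)] $n^{\min(d,4)/2-0.01}$ measurements with a fraction $C/\sqrt{r\ln r}$ of outliers.
\end{enumerate}
\end{theorem}

With unlimited computation, $O(nr+r^d)$ measurements give error $O(\sigma)$ and tolerate a constant fraction of outliers (Remark~\ref{rem:it}). So all three thresholds are computational. Section~\ref{sec:concl} lists the questions that remain.

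\section{Preliminaries and Related Work}\label{sec:prelim}

Tensors are written in calligraphic font. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the operator and nuclear norms. The sub-exponential norm of a random variable is $\|\cdot\|_{\psi_1}$. The constants $c,C>0$ depend only on $d$ and on the law of the entries, and may change from line to line. Throughout,
\[
d\ge3,\qquad 1\le r\le n,\qquad s=\min(2r,n),\qquad N=nr+r^d .
\]

\subsection{Tensor preliminaries}
We write $\circ$ for the outer product, $\times_j$ for the modewise product and $\tR_{(j)}\in\R^{n\times n^{d-1}}$ for the $j$-th unfolding. Let $\tS_r$ be the set of tensors, of any norm, all of whose unfoldings have rank at most $r$. It contains the tensors of CP rank at most $r$, and $\tS_r-\tS_r\subseteq\tS_s$. For orthogonal projections $P_j$,
\begin{equation}\label{eq:proj}
\|\tR-\tR\times_1P_1\cdots\times_dP_d\|_F^2\le\sum_{j=1}^d\|\tR-\tR\times_jP_j\|_F^2 .
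\end{equation}
The truncated HOSVD $T_r$ projects each mode onto the top $r$ left singular vectors of its unfolding \cite{DDV}. By \eqref{eq:proj}, $\|\tY-T_r(\tY)\|_F\le\sqrt d\,\|\tY-\tX\|_F$ for every $\tX\in\tS_r$. Hence
\begin{equation}\label{eq:hosvd}
\|T_r(\tY)-\tX\|_F\le(1+\sqrt d)\|\tY-\tX\|_F\qquad\text{for all }\tX\in\tS_r .
\end{equation}

\subsection{Face-splitting measurements and corruptions}
Let $\xi$ be sub-Gaussian with mean zero and variance one. Let $a_{ji}\in\R^n$, for $j\in[d]$ and $i\in[m]$, consist of independent copies of $\xi$. We observe
\[
b_i=\ip{\tA_i}{\tX^*}+\eta_i,\qquad \tA_i=a_{1i}\circ\dots\circ a_{di}.
\]
Unlike \cite{SR}, we do not divide the rows by $\sqrt m$. We write $\tA=a_1\circ\dots\circ a_d$ for a generic row, and $\E_m,\PP_m$ for averages over the $m$ rows.

\begin{definition}
A vector $\eta\in\R^m$ is a \emph{$(\sigma,\varepsilon)$-corruption} if there is a set $O$ of at most $\varepsilon m$ outliers such that $\frac1m\sum_{i\notin O}\eta_i^2\le\sigma^2$. It may depend on the rows and on $\tX^*$.
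\end{definition}

The rows are isotropic, and the Khintchine inequality applied in each mode gives $\E\ip{\tA}{\tR}^4\le C\|\tR\|_F^4$ \cite{Ahle}. By the Paley--Zygmund inequality, there is a constant $\theta\in(0,1/8]$, fixed from now on, such that
\begin{equation}\label{eq:pz}
\PP\big(|\ip{\tA}{\tR}|>\|\tR\|_F/2\big)\ge8\theta\qquad\text{for all }\tR\ne0 .
\end{equation}

\subsection{Efficient low-rank recovery}
For dense sub-Gaussian measurements, tensor IHT converges from $O(N)$ rows under an assumption on the accuracy of thresholding \cite{RSS}. Unconditional efficient methods for dense Gaussian rows use at least order $n^{d/2}$ of them \cite{HWZ,LZ}, and Luo and Zhang \cite{LZ} prove a corresponding low-degree lower bound. Specially designed separable and leave-one-out sketches avoid this cost for a fixed tensor \cite{SRT,HINRS}. For independent rank-one rows, \cite{HZC} treats three-mode tensors with sparse factors, and \cite{Kiz} gives information-theoretic guarantees in the symmetric case.

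The closest results view $\ip{\tA}{\tX^*}$ as a polynomial in $dr$ linear forms of a Gaussian vector. Chen and Meka \cite{CM} learn a fixed noiseless $\alpha$-non-degenerate polynomial to accuracy $\epsilon$ from $C(r,d,\alpha)\,n(\ln n)^{O(d)}\ln^2(1/\epsilon)$ samples, with a non-explicit constant. They start from a covariance matrix of the samples with large responses, in the spirit of spectral initializations in phase retrieval \cite{CC}. Our subspace step follows this idea.

For a fixed Gaussian multi-index model, Damian, Lee and Bruna \cite{DLB} determine the optimal power of $n$, and Troiani et al.\ \cite{Tro} find the weak recovery threshold of message passing. Diakonikolas et al.\ \cite{DIKR} give algorithms under adversarial label noise, and statistical query lower bounds based on matching moments. To our knowledge, earlier work gives neither a uniform polynomial-time guarantee for i.i.d.\ face-splitting rows with $m$ linear in $n$, nor the dependence of the tolerable corruption on $r$.

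\subsection{Probabilistic tools}
We use the Bernstein, Hanson--Wright and Berry--Esseen inequalities \cite{Ver}, and the following facts.
\begin{enumerate}
\item[(F1)] Any $v\ge p$ real polynomials of degree at most $k$ in $p$ variables have at most $(Ckv/p)^p$ sign patterns \cite{War}.
\item[(F2)] For a class of events $E$ of VC dimension at most $v$ and a fixed function $q$, we have $\E\sup_E|(\E_m-\E)q\1_E|\le C(v\,\E q^2/m)^{1/2}$ \cite[Section 2.6 and Theorem 2.14.1]{vdVW}.
\item[(F3)] Let $X_l$ be independent and centered with $\sum\E X_l^2=1$. The quantile coupling of $\sum X_l$ with a standard Gaussian $g$ satisfies $\E(\sum X_l-g)^2\le C\sum\E X_l^4$ \cite{Rio,Bob}.
\item[(F4)] For $n\ge2r$, the $r\times r$ corner $M$ of a Haar orthogonal $n\times n$ matrix has density proportional to $\det(I-M^TM)^{(n-2r-1)/2}$ on $\{\|M\|_2<1\}$ \cite[Chapter 7]{Eat}.
\end{enumerate}

\section{What trimmed face-splitting residuals reveal}\label{sec:trim}

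\subsection{Uniform control of the tails}
Trimmed statistics are mixtures of indicators of tail events, so they can be controlled through the VC dimension, as in \cite{Men}. Let $\mathfrak C$ be the class of events
\[
\{\ip{\tA}{\tR}>x\}\cap\{\ip{\tA}{\tW}>x'\},\qquad \tR,\tW\in\tS_s,\quad x,x'\in\R .
\]
It includes single tail events and the whole space.

\begin{lemma}\label{lem:vc}
Let $q$ be a function of $(a_1,\dots,a_d)$ with $\|q\|_{\psi_1}\le K$, and let $N\le t\le m$. With probability at least $1-e^{-t}$,
\[
\sup_{E\in\mathfrak C}|(\E_m-\E)\,q\1_E|\le CK\sqrt{t/m}.
\]
\end{lemma}
\begin{proof}
Write $\tR$ and $\tW$ in Tucker form. Whether a given row lies in $E$ is decided by the signs of two polynomials of degree $d+1$ in $p=2(dns+s^d+1)$ parameters. If $v\ge p$ rows are shattered, then (F1) gives $2^v\le(Cv/p)^p$. So the VC dimension is at most $CN$, and by (F2) the supremum has mean at most $CK\sqrt{N/m}$.

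Reveal the rows one at a time. The $i$-th martingale difference of the supremum is at most $(|q_i|+\E|q|)/m$ in absolute value, so its conditional $\psi_1$ norm is at most $CK/m$. Bernstein's inequality for martingales bounds the deviation from the mean by $CK(\sqrt{t/m}+t/m)$ with probability at least $1-e^{-t}$.
\end{proof}

Let $0<\delta\le\theta/8$ and $m\ge C\delta^{-2}N$. Taking $q=1$, we get with probability at least $1-e^{-c\delta^2m}$ that
\begin{equation}\label{eq:event}
\sup_{E\in\mathfrak C}|\PP_m(E)-\PP(E)|\le\delta .
\end{equation}
On this event, \eqref{eq:pz} and Chebyshev's inequality give, for all nonzero $\tR\in\tS_s$ and $x>0$,
\begin{equation}\label{eq:tails}
\PP_m\big(|\ip{\tA}{\tR}|>\|\tR\|_F/2\big)\ge7\theta,\qquad
\PP_m\big(|\ip{\tA}{\tR}|>x\|\tR\|_F\big)\le x^{-2}+2\delta .
\end{equation}

\begin{remark}[Unlimited computation]\label{rem:it}
Assume \eqref{eq:event} and $\varepsilon\le\theta$. By Markov's inequality,
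\begin{equation}\label{eq:markov}
\PP_m\big(|\eta|>\sigma/\sqrt\theta\big)\le2\theta .
\end{equation}
Let $\widehat\tX\in\tS_r$ be any tensor whose residuals exceed $\sigma/\sqrt\theta$ in absolute value on at most $2\theta m$ rows. The true tensor is one of these. Then $|\ip{\tA_i}{\widehat\tX-\tX^*}|\le2\sigma/\sqrt\theta$ on all but $4\theta m$ rows, so \eqref{eq:tails} gives $\|\widehat\tX-\tX^*\|_F\le4\sigma/\sqrt\theta$. This uses only $m\ge CN$.
\end{remark}

\subsection{Failure of exact thresholding}
In our normalization, TrimTIHT \cite{SR} starts at $\tX^0=0$ and takes $\tX^{t+1}$ to be a rank-$r$ approximation of
\[
\tX^t+\mu\,\tG^t,\qquad \tG^t=\frac1{|\Theta_t|}\sum_{i\in\Theta_t}y_i\tA_i,\qquad y_i=b_i-\ip{\tA_i}{\tX^t},
\]
where $\Theta_t$ is the set of retained rows. Trimming bounds the coefficients $y_i$. However, each retained row is itself a rank-one tensor of norm about $n^{d/2}$, and an exact projection cannot ignore it.

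\begin{proposition}\label{prop:fail}
Let $CN\le m\le c\mu n^{d/2}$ and $\eta=0$. With probability at least $1-Cme^{-cn}-16m^2/n^d$, the following holds for every $\tX^*\in\tS_r$. If $|\Theta_t|\ge(1-\theta)m$ and $\tX^{t+1}$ is a best approximation of $\tX^t+\mu\tG^t$ in $\tS_r$ for all $t$, then
\[
\|\tX^t-\tX^*\|_F\ge2^t\|\tX^*\|_F .
\]
\end{proposition}
\begin{proof}
Let $K$ be the Gram matrix of the rows. Bernstein's inequality for the $\|a_{ji}\|_2^2$ puts all its diagonal entries in $[\frac34n^d,2n^d]$, except with probability $2dme^{-cn}$. Each off-diagonal entry has second moment $n^d$. So the off-diagonal part has Frobenius norm at most $n^d/4$, except with probability $16m^2/n^d$. Then $K\succeq\frac12n^dI$. Assume also \eqref{eq:event} with $\delta=\theta/8$.

Put $\tR^t=\tX^*-\tX^t$ and write $\tG^t=\sum_iv_i\tA_i$. By \eqref{eq:tails}, at least $6\theta m$ retained rows have $|y_i|\ge\|\tR^t\|_F/2$, so $\|v\|_2\ge\sqrt{\theta/m}\,\|\tR^t\|_F$. If $c$ is small enough, then
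\[
\max_i\frac{|\ip{\tG^t}{\tA_i}|}{\|\tA_i\|_F}\ge\frac{\|Kv\|_2}{\sqrt{2mn^d}}\ge\sqrt{\frac\theta8}\,\frac{n^{d/2}}m\|\tR^t\|_F\ge\frac5\mu\|\tR^t\|_F .
\]
Since $\tS_r$ is a closed cone, a best approximation of $\tY$ has squared norm $\|\tY\|_F^2-\operatorname{dist}(\tY,\tS_r)^2$. This is at least $\ip{\tY}{\tW}^2$ for every unit $\tW\in\tS_r$. Therefore
\[
\|\tR^{t+1}\|_F\ge\|\tX^{t+1}\|_F-\|\tX^*\|_F\ge5\|\tR^t\|_F-\|\tX^t\|_F-\|\tX^*\|_F .
\]
If $\|\tR^t\|_F\ge\|\tX^*\|_F$, the right side is at least $2\|\tR^t\|_F$. The claim follows by induction.
\end{proof}

The proposition concerns ideal thresholding, which is the most favorable case of the analysis in \cite{SR}. It says nothing about the approximate thresholding used in their experiments.

\subsection{Uniform subspace recovery from squared residuals}
The matrix $\tG^t_{(j)}(\tG^t_{(j)})^T$ is a sum over pairs of rows, whose diagonal terms are multiples of $y_i^2a_{ji}a_{ji}^T$. Unfolding methods often delete such terms, see e.g.\ \cite{DLB}. We keep only them. In place of hard trimming we use the soft version
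\[
\varphi_\tau(y)=\frac{y}{\sqrt{1+y^2/\tau^2}} .
\]
This function is odd, increasing, $1$-Lipschitz and bounded by $\tau$. Its square is $\tau$-Lipschitz, and $|\varphi_\tau(y)-y|\le y^2/\tau$.

\medskip
\noindent\textbf{Assumption 1.} The law of $\xi$ is not supported on two points.
\medskip

Then $h_0(x)=x^2-x\,\E\xi^3-1$ has $\E h_0(\xi)^2>0$, and $h=2h_0/\E h_0(\xi)^2$ satisfies
\begin{equation}\label{eq:h}
\E h(\xi)=\E\,\xi h(\xi)=0,\qquad\E\,\xi^2h(\xi)=2 .
\end{equation}
For $a\in\R^n$, let $H(a)$ be the matrix $aa^T$ with its $k$-th diagonal entry replaced by $h(a(k))$. In the Gaussian case, $H(a)=aa^T-I$.

Let $a$ have i.i.d.\ entries distributed as $\xi$. For any real matrix $B$, the variable $q_B=\ip{H(a)}B$ is centered and equals $a^TBa-\tr B+\sum_kB_{kk}\,(h(a(k))-a(k)^2+1)$. The Hanson--Wright and Bernstein inequalities give
\begin{equation}\label{eq:hw}
\PP(|q_B|>x)\le4\exp\Big(-c\min\Big\{\frac{x^2}{\|B\|_F^2},\frac x{\|B\|_2}\Big\}\Big),\qquad\|q_B\|_{\psi_1}\le C\|B\|_F .
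\end{equation}

\begin{theorem}\label{thm:sub}
Suppose Assumption 1 holds, $0<\delta\le\theta/8$ and $m\ge C\delta^{-2}rN$. With probability at least $1-e^{-c\delta^2m/r}$, the following holds for all $j\in[d]$, all unit $\tR\in\tS_s$, all $\tau>0$ and all $(\sigma,\varepsilon)$-corruptions $\eta$. Put $y_i=\ip{\tA_i}\tR+\eta_i$, and let $P_j$ project onto eigenvectors for the $s$ largest eigenvalues of
\[
M_j=\frac1m\sum_{i=1}^m\varphi_\tau(y_i)^2H(a_{ji}).
\]
Then
\[
\|\tR-\tR\times_jP_j\|_F^2\le C\Big(\frac1\tau+\tau^2\delta+\tau\sqrt r\,\sigma+\tau^2\varepsilon\sqrt{r\ln2r}\,\ln\frac1\delta\Big).
\]
\end{theorem}

The proof needs a bound on the bias of trimming in the nuclear norm. A Frobenius bound would lose a factor $\sqrt r$.

\begin{lemma}\label{lem:bias}
For all $v\in\R^n$ and $\tau>0$,
$\ \big\|\E\,\varphi_\tau(\ip av)^2H(a)-2vv^T\big\|_*\le C\|v\|_2^3/\tau$.
\end{lemma}
\begin{proof}
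Let $\omega$ have density $\frac12e^{-|x|}$. Then $\E\omega^2=2$ and $\varphi_\tau(y)^2=\tau^2(1-\E e^{\ii\omega y/\tau})$. So the expectation in the lemma equals $\tau^2\E_\omega F(\omega v/\tau)$, where $F(v)=-\E\,e^{\ii\ip av}H(a)$. It suffices to prove
\begin{equation}\label{eq:F}
\|F(v)-vv^T\|_*\le C\|v\|_2^3 .
\end{equation}
Put $f_0(x)=\E e^{\ii x\xi}$, $f_1(x)=-\ii\,\E\,\xi e^{\ii x\xi}$ and $f_2(x)=-\E\,h(\xi)e^{\ii x\xi}$. By Taylor's formula and \eqref{eq:h},
\[
|f_0(x)-1|\le x^2/2,\qquad|f_1(x)-x|\le Cx^2,\qquad|f_2(x)-x^2|\le C|x|^3 .
\]
Let $J=\{k:|v_k|\le1\}$, so that $|f_0(v_k)|\ge1/2$ on $J$. Put $u_k=f_1(v_k)/f_0(v_k)$ for $k\in J$, and $\Phi=\E e^{\ii\ip av}$. By independence of the coordinates, the $J\times J$ block of $F(v)$ is
\[
\Phi\,uu^T+\Phi\operatorname{diag}\big(f_2(v_k)/f_0(v_k)-u_k^2\big).
\]
The entries of the diagonal matrix are at most $C|v_k|^3$ in modulus. Also $|u_k-v_k|\le Cv_k^2$, $|u_k|\le C|v_k|$, $|\Phi|\le1$ and $|\Phi-1|\le\|v\|_2$. These bounds give \eqref{eq:F} on this block.

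If $J\ne[n]$, then $\|v\|_2>1$ and $|J^c|\le\|v\|_2^2$, so the rest of $F(v)-vv^T$ has rank at most $2\|v\|_2^2$. By \eqref{eq:hw} and duality, $\|F(v)\|_F\le C$, so this rest has Frobenius norm at most $C\|v\|_2^2$. Its nuclear norm is therefore at most $C\|v\|_2^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $\mathfrak B$ be the set of matrices $UV^T$ with $U,V$ in the operator-norm unit ball of $\R^{n\times s}$. It contains all orthogonal projections of rank $s$. Restricting $U,V$ to a $\frac14$-net of this ball gives a subset $\mathfrak B_0$ of size at most $9^{2ns}$. The identity $UV^T-U_0V_0^T=(U-U_0)V^T+U_0(V-V_0)^T$ shows that, for every matrix $\Delta$,
\begin{equation}\label{eq:net}
\sup_{B\in\mathfrak B}|\ip\Delta B|\le2\max_{B\in\mathfrak B_0}|\ip\Delta B| .
\end{equation}

\textbf{The good event.} Fix $j$ and $B\in\mathfrak B_0$, and let $q=\ip{H(a_j)}B$. Put $\Lambda=C_1\sqrt{r\ln2r}\,\ln(1/\delta)$. By \eqref{eq:hw}, $\|q\|_{\psi_1}\le C\sqrt r$, and $\PP(|q|>\Lambda)\le\delta^2/r$ if the constant $C_1$ is large enough. By Cauchy--Schwarz, $\E|q|\1_{|q|>\Lambda}\le C\delta$.

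Apply Lemma~\ref{lem:vc} with $t=\delta^2m/r$ to the functions $q$, $|q|\1_{|q|>\Lambda}$ and $q^2\1_{|q|\le\Lambda}$. Their $\psi_1$ norms are at most $C\sqrt r$, $C\sqrt r$ and $C\Lambda\sqrt r$. Since $\Lambda\delta\le Cr$, we obtain
\begin{equation}\label{eq:three}
\sup_{E\in\mathfrak C}|(\E_m-\E)q\1_E|\le C\delta,\qquad\E_m|q|\1_{|q|>\Lambda}\le C\delta,\qquad\E_mq^2\1_{|q|\le\Lambda}\le Cr .
\end{equation}
These hold for all $j$ and $B\in\mathfrak B_0$, except with probability $3d\,9^{2ns}e^{-t}\le e^{-t/2}$.

Now fix $\tR,\tau,\eta$. Put $y^0=\ip\tA\tR$ and $G=\tR_{(j)}\tR_{(j)}^T$. We split $\ip{M_j-2G}B$ into three terms.

\textbf{Bias.} Given the factors other than $a_j$, we have $y^0=\ip{a_j}v$ for a vector $v$ with $\E vv^T=G$. Jensen's inequality gives $\E\|v\|_2^3\le\E|y^0|^3\le C$. Since $\|B\|_2\le1$, Lemma~\ref{lem:bias} gives $|\E\varphi_\tau(y^0)^2q-2\ip GB|\le C/\tau$.

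\textbf{Sampling error.} We have $\varphi_\tau(y^0)^2=\int_0^\infty(\1_{y^0>x}+\1_{-y^0>x})\,d(\varphi_\tau^2)(x)$, and the measure has mass $\tau^2$. By \eqref{eq:three}, $|(\E_m-\E)\varphi_\tau(y^0)^2q|\le C\tau^2\delta$.

\textbf{Corruption.} We have $|\varphi_\tau(y)^2-\varphi_\tau(y^0)^2|\le\min(\tau^2,\tau|\eta|)$. Consider separately the rows with $|q|>\Lambda$, the remaining outliers, and all other rows. By \eqref{eq:three}, with Cauchy--Schwarz on the last group,
\[
\E_m\big|\varphi_\tau(y)^2-\varphi_\tau(y^0)^2\big|\,|q|\le C\tau^2\delta+\tau^2\varepsilon\Lambda+C\tau\sqrt r\,\sigma .
\]

By \eqref{eq:net}, $\sup_{B\in\mathfrak B}|\ip{M_j-2G}B|$ obeys the bound in the theorem. Finally, let $Q$ be an orthogonal projection of rank $s$ with $QG=G$. Since $\ip{M_j}{P_j}\ge\ip{M_j}Q$,
\[
\|\tR-\tR\times_jP_j\|_F^2=\ip G{Q-P_j}\le\tfrac12\ip{2G-M_j}{Q-P_j}\le\sup_{B\in\mathfrak B}|\ip{M_j-2G}B| .\qedhere
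\]
\end{proof}

\section{A spectral iterative hard thresholding method}\label{sec:alg}

\subsection{Algorithm}
We project the trimmed gradient onto the subspaces of Theorem~\ref{thm:sub} before adding it to the iterate. The use of separate projections for the gradient and the iterate comes from \cite{HIS}. Since the subspaces depend on the data, they may be aligned with some of the rows. We remove the influence of those rows with the spectral filter of robust statistics \cite{DK}.

\begin{algo}[SpecTIHT]\label{alg}
The input consists of the factors $a_{ji}$, the measurements $b$, the rank $r$ and a constant $L$. Start from $\tX^0=0$ and repeat the following steps.
\begin{enumerate}
\item \emph{Trimming level.} Compute $y_i=b_i-\ip{\tA_i}{\tX^t}$. Let $\tau$ be $L$ times the $\lceil4\theta m\rceil$-th largest $|y_i|$. If $\tau=0$, use $\varphi_0=0$.
\item \emph{Subspaces.} Compute $P_1,\dots,P_d$ as in Theorem~\ref{thm:sub}. Let $V\subseteq\tS_s$ be the tensor product of their ranges, and let $x_i=P_V\tA_i$, viewed as a vector in $V$.
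\item \emph{Filter.} Set all $w_i=1$. While $\frac1m\sum_iw_ix_ix_i^T$ has a unit eigenvector $v$ with eigenvalue above $4$, put $\kappa=\max_{i:\,w_i>0}\ip{x_i}v^2$ and replace each $w_i$ by $w_i(1-\ip{x_i}v^2/\kappa)$.
\item \emph{Update.} Set $\tZ=\frac1m\sum_iw_i\varphi_\tau(y_i)\,x_i$ and $\tX^{t+1}=T_r(\tX^t+\tZ)$.
\end{enumerate}
\end{algo}

\subsection{Computational costs}
All tensors are kept in Tucker form, so no array of size $n^d$ is needed. Step 2 takes $O(mn^2+mr^d)$ operations. Each pass of the filter sets a new weight to zero, so there are at most $m$ passes, each of cost $O(mr^{2d})$. Counting eigendecompositions at cubic cost, one iteration takes $O(mn^2+m^2r^{2d})$ operations.

\subsection{Analysis of SpecTIHT}

\begin{theorem}\label{thm:main}
Under Assumption 1, there are constants $L,c,C$ such that the following holds. If
\[
m\ge C\,(nr^2+r^{d+1}),
\]
then with probability at least $1-2e^{-cm/r}$, for every $\tX^*\in\tS_r$ and every $(\sigma,\varepsilon)$-corruption with $\varepsilon\le c/\sqrt{r\ln2r}$, the iterates of Algorithm~\ref{alg} satisfy
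\[
\|\tX^t-\tX^*\|_F\le2^{-t}\|\tX^*\|_F+C\sqrt r\,\sigma\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{remark} We comment on the statement before proving it.
\begin{itemize}
\item \textbf{On the input.} The algorithm does not know $\sigma$, $\varepsilon$ or $\|\tX^*\|_F$, and it uses the same rows in every iteration. If only outliers are present, it converges to $\tX^*$ exactly.
\item \textbf{On thresholding.} The factor $\sqrt d$ lost by the HOSVD is harmless here, because $T_r$ is applied to a tensor that is already close to $\tX^*$ in Frobenius norm.
\item \textbf{On Assumption 1.} For Rademacher entries and a tensor with one nonzero entry, all $b_i^2$ are equal, so they say nothing about the subspaces. With random sign flips as outliers, this instance is the sparse parity problem with noise.
\end{itemize}
\end{remark}

We need two lemmas. Both hold on the event \eqref{eq:event}, simultaneously for all linear subspaces $V\subseteq\tS_s$. The first uses Gaussian rounding, as in \cite{DL}.

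\begin{lemma}\label{lem:filter}
The weights returned by the filter lie in $[0,1]$ and satisfy $\E_m(1-w)\le8\delta$. For all $f\in\R^m$,
\begin{equation}\label{eq:bessel}
\|\E_m\,wfx\|_2\le2(\E_mf^2)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The choice of $\kappa$ keeps the weights in $[0,1]$. Inequality \eqref{eq:bessel} follows from the stopping rule and Cauchy--Schwarz.

Let $\ell=\E_m(1-w)$, and let $Q$ be the sum of $vv^T/\kappa$ over all passes. A pass lowers the average weight by more than $4/\kappa$, so $\ell\ge4\tr Q$. It lowers $w_i$ by at most $\ip{x_i}v^2/\kappa$, so $1-w_i\le\min(1,x_i^TQx_i)$.

Let $\tW$ be a centered Gaussian element of $V$ with covariance $Q$. A standard Gaussian $g$ has $\E\min(1,g^2)>1/2$, and hence
\[
\min(1,x_i^TQx_i)\le2\,\E_\tW\min(1,\ip{\tA_i}\tW^2).
\]
Every value of $\tW$ lies in $\tS_s$. Integrating \eqref{eq:event} over the tail levels gives $\E_m\min(1,\ip\tA\tW^2)\le\|\tW\|_F^2+2\delta$. Therefore $\ell\le2\tr Q+4\delta\le\ell/2+4\delta$.
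\end{proof}

\begin{lemma}\label{lem:core}
Let $\tR\in\tS_s$ have unit norm, let $\tau\ge1$, and let $y_i=\ip{\tA_i}\tR+\eta_i$ for a $(\sigma,\varepsilon)$-corruption $\eta$. Then $\tZ=\E_mw\varphi_\tau(y)x$ satisfies
\[
\|\tZ-P_V\tR\|_F\le C\big(1/\tau+\tau\sqrt\delta+\sigma+\tau\sqrt\varepsilon\big).
\]
\end{lemma}
\begin{proof}
Put $y^0=\ip\tA\tR$ and $\varphi=\varphi_\tau(y^0)$. By \eqref{eq:bessel}, replacing $y$ with $y^0$ changes $\tZ$ by at most $2(\sigma+2\tau\sqrt\varepsilon)$.

Fix a unit $\tW\in V$. Let $u=\ip\tA\tW$, and let $\bar u$ be $u$ clipped to $[-\delta^{-1/2},\delta^{-1/2}]$. We compare $\E_mw\varphi u$ with $\E y^0u=\ip{P_V\tR}\tW$ in four steps:
\begin{align*}
|\E_mw\varphi\,(u-\bar u)|&\le\tau\,(\E_mwu^2)^{1/2}\,\PP_m(|u|>\delta^{-1/2})^{1/2}\le2\tau\sqrt{3\delta},\\
|\E_m(1-w)\varphi\bar u|&\le8\tau\sqrt\delta,\\
|(\E_m-\E)\varphi\bar u|&\le4\tau\sqrt\delta,\\
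|\E\varphi\bar u-\E y^0u|&\le\tau^{-1}\E(y^0)^2|u|+\sqrt\delta\,\E|y^0|u^2\le C(1/\tau+\sqrt\delta).
\end{align*}
The first line uses the stopping rule and \eqref{eq:tails}, and the second uses Lemma~\ref{lem:filter}. For the third, write $\varphi=\int_0^\infty(\1_{y^0>\lambda}-\1_{-y^0>\lambda})\,d\varphi_\tau(\lambda)$, and similarly for $\bar u$. Then $\varphi\bar u$ is a signed mixture of indicators of events in $\mathfrak C$, of total variation at most $4\tau\delta^{-1/2}$, so \eqref{eq:event} applies. The last line uses $|u-\bar u|\le\sqrt\delta\,u^2$ and the fourth moment bound. Take the supremum over $\tW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose constants $L\ge4$, $\delta\le\theta/8$ and $\beta\le\theta/4$ below, and assume $\varepsilon\le\beta/\sqrt{r\ln2r}$. In particular, $\varepsilon\le2\beta\le\theta$. We work on the event \eqref{eq:event} and the event of Theorem~\ref{thm:sub}, and we may assume $\theta m\ge1$.

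Put $\tR=\tX^*-\tX^t\in\tS_s$, so that $y_i=\ip{\tA_i}\tR+\eta_i$. By \eqref{eq:tails} and \eqref{eq:markov}, at least $5\theta m$ rows have $|y_i|\ge\|\tR\|_F/2-\sigma/\sqrt\theta$. For the same reason, fewer than $4\theta m$ rows have $|y_i|>(\|\tR\|_F+\sigma)/\sqrt\theta$. Thus
\begin{equation}\label{eq:scale}
L\big(\|\tR\|_F/2-\sigma/\sqrt\theta\big)\le\tau\le L(\|\tR\|_F+\sigma)/\sqrt\theta .
\end{equation}
Let $\gamma=1/(2+2\sqrt d)$. We claim that
\begin{equation}\label{eq:step}
\|\tZ-\tR\|_F\le\gamma\|\tR\|_F+C\sqrt r\,\sigma .
\end{equation}

\textbf{Case 1: $\sqrt r\,\sigma<\beta\|\tR\|_F$.} The construction of $\tZ$ is positively homogeneous in $(\tR,\eta)$, so we may take $\|\tR\|_F=1$. Then \eqref{eq:scale} gives $L/4\le\tau\le2L/\sqrt\theta$. By \eqref{eq:proj}, Theorem~\ref{thm:sub} and Lemma~\ref{lem:core},
\[
\|\tZ-\tR\|_F\le C\Big(\frac1L+L^2\delta+L^2\beta\ln\frac1\delta\Big)^{1/2}+C\Big(\frac1L+L\sqrt\delta+L\sqrt\beta\Big),
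\]
where $C$ does not depend on $L,\delta,\beta$. Choose $L$ large, then $\delta$ small, and then $\beta$ small, so that the right side is at most $\gamma$.

\textbf{Case 2: $\|\tR\|_F\le\sqrt r\,\sigma/\beta$.} By \eqref{eq:bessel} and \eqref{eq:scale}, $\|\tZ\|_F\le2\tau\le C\sqrt r\,\sigma$. So \eqref{eq:step} holds again.

Since $\tX^t+\tZ-\tX^*=\tZ-\tR$, inequalities \eqref{eq:hosvd} and \eqref{eq:step} give
\[
\|\tX^{t+1}-\tX^*\|_F\le\tfrac12\|\tX^t-\tX^*\|_F+C\sqrt r\,\sigma .
\]
Iterating this proves the theorem.
\end{proof}

\section{Optimality of the three thresholds}\label{sec:lower}

In this section $\xi$ is standard Gaussian. Let $U_1,\dots,U_d\in\R^{n\times r}$ be independent uniformly random matrices with orthonormal columns $u_{jl}$, and put
\[
\tX^*=\frac1{\sqrt r}\sum_{l=1}^ru_{1l}\circ\dots\circ u_{dl}.
\]
This is a unit tensor in $\tS_r$. With $z_j=U_j^Ta_j$, the vector $z=(z_{jl})\in\R^{dr}$ is standard Gaussian, and an exact measurement equals
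\[
y=\frac1{\sqrt r}\sum_{l=1}^r\prod_{j=1}^dz_{jl}.
\]
A \emph{channel} is a conditional law of the reported value $b$ given $z$. Under the planted law $\mathsf P$, each row passes through the channel independently. Under the null law $\mathsf Q$, the $b_i$ are i.i.d.\ with the same marginal and are independent of the rows. Following the low-degree framework \cite{KWB}, define
\[
\Adv_D=\sup_f\frac{\E_{\mathsf P}f}{(\E_{\mathsf Q}f^2)^{1/2}} .
\]
Here $f$ ranges over polynomials of degree at most $D$ in the entries of the $a_{ji}$, whose coefficients are arbitrary square-integrable functions of $b_1,\dots,b_m$. In particular, any trimming rule based on $b$ is allowed. If $\Adv_D=O(1)$, then no such $f$ has a gap in means that is of larger order than its standard deviations.

\begin{theorem}\label{thm:lower}
There is $C=C(d)$ such that the following holds. Fix $r\ge C$ and $\alpha\in(0,1/2)$, and let $D\le n^{\alpha/d}$. Then $\Adv_D=O(1)$ as $n\to\infty$ in each of these cases:
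\begin{enumerate}
\item[(a)] $b=y$ and $m\le(\frac12-\alpha)\,nr^2$;
\item[(b)] a channel with $\E(b-y)^2\le C/r$, and $m\le n^{d/2-\alpha}$;
\item[(c)] a channel with $\PP(b\ne y)\le C/\sqrt{r\ln r}$, and $m\le n^{\min(d,4)/2-\alpha}$.
\end{enumerate}
The channels in (b) and (c) are constructed below and depend only on $d$ and $r$.
\end{theorem}

\begin{remark} We explain how this compares with Theorem~\ref{thm:main}.
\begin{itemize}
\item \textbf{On the match.} For $n\ge r^{d-1}$, Theorem~\ref{thm:main} uses $O(nr^2)$ rows, which matches (a). By the law of large numbers, with high probability (b) produces a $(C/\sqrt r,0)$-corruption and (c) produces a $(0,C/\sqrt{r\ln r})$-corruption. Theorem~\ref{thm:main} gives a small error once these levels are lowered by a constant factor. Recovery implies detection, by Remark~\ref{rem:detect}.
\item \textbf{On the model.} The theorem is an unconditional statement about polynomials. For general efficient algorithms it is evidence of hardness, of the same kind as for the dense barrier in \cite{LZ}, and not a proof. Lattice methods are known to beat such bounds in some noiseless problems \cite{SZB}.
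\end{itemize}
\end{remark}

Let $\He_k$ be the normalized Hermite tensor of order $k$, so that $\He_2(z)=(zz^T-I)/\sqrt2$. Put $\zeta_k(b)=\E[\He_k(z)\mid b]$. Part (ii) of the next lemma is a version of the lower bound of \cite{DLB}. Part (i) tracks the constant, which corresponds to the message passing threshold of \cite{Tro}.

\begin{lemma}\label{lem:ld}
Fix $r$, a channel and $\alpha\in(0,1/2)$, and let $D\le n^{\alpha/d}$. Then $\Adv_D=O(1)$ if either
\begin{enumerate}
\item[(i)] $\zeta_1=0$, $\ \zeta_2=g(b)I/\sqrt2$ with $\E g^2\le2/r^2$, and $m\le(\frac12-\alpha)nr^2$; or
\item[(ii)] $\zeta_1=\dots=\zeta_{p-1}=0$ for some $3\le p\le d$, and $m\le n^{p/2-\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U=\operatorname{diag}(U_1,\dots,U_d)$, and let $a^{(i)}\in\R^{dn}$ stack the factors of row $i$. Under $\mathsf P$, the vector of labels is independent of $U$ and has the same law as under $\mathsf Q$. Given $U$ and the labels, the rows are independent, and $\He_k(a^{(i)})$ has mean $U^{\otimes k}\zeta_k(b_i)$. Expanding $f$ in the Hermite basis and applying Cauchy--Schwarz, we get
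\begin{equation}\label{eq:adv}
\Adv_D^2\le\E_M\sum_{k_1+\dots+k_m\le D}\ \prod_{i=1}^m\Gamma_{k_i}(M),\qquad\Gamma_k(M)=\E_b\ip{\zeta_k}{M^{\otimes k}\zeta_k}.
\end{equation}
Here $M=U^TU'$ for an independent copy $U'$, and $\Gamma_0=1$. Since $\E\|\He_k(z)\|_F^2\le(dr)^k$, we have $|\Gamma_k(M)|\le(dr\|M\|_2)^k$.

The $d$ blocks of $M$ are independent and have the density in (F4). The integral of the unnormalized density is at least $c_rn^{-r^2/2}$, as one sees by restricting to the Frobenius ball of radius $n^{-1/2}$. Using $\det(I-M_j^TM_j)\le e^{-\|M_j\|_F^2}$ for each block $M_j$, we obtain
\begin{equation}\label{eq:mgf}
\E\exp(\lambda n\|M\|_F^2)=O(1)\qquad\text{for every fixed }\lambda<1/2 .
\end{equation}

Let $\rho=n^{-1/2+\alpha/d}$. The sum in \eqref{eq:adv} is always at most $(dr(m+1))^D=e^{O(D\ln n)}$. By \eqref{eq:mgf}, the event $\|M\|_F>\rho$ has probability $O(\exp(-n^{2\alpha/d}/4))$, so it contributes $o(1)$.

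On the complement, the sum is at most $\exp(m\sum_{k\ge1}|\Gamma_k(M)|)$. In case (i), $\Gamma_2(M)=\frac12\E g^2\,\|M\|_F^2$. So for large $n$ the exponent is at most
\[
m\,(r^{-2}+O(\rho))\,\|M\|_F^2\le\tfrac{1-\alpha}2\,n\|M\|_F^2 .
\]
In case (ii), the exponent is $O(m\rho^{p-2})\|M\|_F^2=o(n)\|M\|_F^2$. In both cases \eqref{eq:mgf} finishes the proof.
\end{proof}

Call a channel \emph{symmetric} if the law of $(z,b)$ is unchanged by permuting the modes $j$, by permuting the indices $l$, and by flipping the signs of any two coordinates $z_{jl},z_{j'l}$ with $j\ne j'$. All these operations preserve $y$.

\begin{lemma}\label{lem:sym}
For a symmetric channel, every Hermite monomial of degree less than $d$ that is odd in some coordinate has conditional mean zero given $b$. Consequently $\zeta_1=0$, and $\zeta_3=0$ if $d\ge4$. Moreover, $\zeta_2=g(b)I/\sqrt2$ with $g(b)=r^{-1}\E[\|z_1\|_2^2-r\mid b]$.
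\end{lemma}
\begin{proof}
Suppose the monomial is odd in $z_{jl}$. Its degree is less than $d$, so it does not involve some $z_{j'l}$. Flipping both coordinates changes its sign, which proves the first claim. In particular, $\zeta_2$ is diagonal. Its diagonal entries are equal by permutation invariance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(a) Exact measurements.} The channel $b=y$ is symmetric. Given $z_2,\dots,z_d$, we have $y=\ip{z_1}v$ for a fixed vector $v$, and
\[
\E\big[\|z_1\|_2^2-r\mid y,v\big]=y^2/\|v\|_2^2-1 .
\]
This variable has second moment $2$. By Jensen's inequality $\E g^2\le2/r^2$, so Lemma~\ref{lem:ld}(i) applies.

\textbf{(b) Small noise.} We make $b$ independent of the magnitudes $|z|=(|z_{jl}|)$. Put $c_l=\prod_j|z_{jl}|$ and $\varsigma^2=\frac1r\sum_lc_l^2$. Given $|z|$, the variable $y/\varsigma$ is a weighted sum of independent random signs and has variance one. Let $b$ be the standard Gaussian obtained from it by the quantile coupling, conditionally on $|z|$, using independent randomness at the atoms.

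This channel is symmetric, and $b$ is independent of $|z|$. A nonconstant Hermite monomial that is even in every coordinate is a centered function of $|z|$, so its conditional mean given $b$ is zero. With Lemma~\ref{lem:sym}, this gives $\zeta_1=\dots=\zeta_{d-1}=0$. So Lemma~\ref{lem:ld}(ii) applies with $p=d$.

It remains to bound the noise. Since $\E c_l^2=1$ and $\E c_l^4=3^d$,
\[
\E(y-y/\varsigma)^2=\E(\varsigma-1)^2\le\E(\varsigma^2-1)^2\le3^d/r .
\]
Given $|z|$, the mean of $(y/\varsigma-b)^2$ is at most $4$. By (F3), it is also at most $C\sum_lc_l^4/(r\varsigma^2)^2$. Hence
\[
\E(y/\varsigma-b)^2\le4\,\PP(\varsigma^2<1/2)+4C\,3^d/r\le C'/r .
\]
The two bounds give $\E(b-y)^2\le C/r$.

\textbf{(c) Outliers.} We relabel a few rows on which $\|z_1\|_2$ is unusually large or small, so as to cancel $\zeta_2$ exactly. Put
\[
S_j=\frac{\|z_j\|_2^2-r}{\sqrt{2r}},\qquad S=\sum_{j=1}^dS_j,\qquad\kappa=\frac{2d\,3^{d/2}}{\sqrt r},\qquad t=\tfrac12\sqrt{\ln r}.
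\]
The $S_j$ are independent, with mean zero and variance one. For large $r$, the Berry--Esseen theorem gives $\PP(\pm S_1\ge t)\ge r^{-1/4}\ge\kappa/t$. So we can choose $p_\pm\in[0,1]$ such that the functions $\pi_\pm=p_\pm\1\{\pm S_1\ge t\}$ satisfy $\E\pi_\pm S_1=\pm\kappa$. Their sum $\pi$ takes values in $[0,1]$, and
\[
\E\pi S_1=0,\qquad\E\pi\le2\kappa/t\le C/\sqrt{r\ln r}.
\]

Define a signed measure on $\R$ by $\nu(B)=\E(1-\pi)S\,\1\{y\in B\}$. Each $(1-\pi)S_j$ is centered, so $\nu(\R)=0$. We claim that $|\nu(B)|\le\kappa$ for all $B$. Fix $j$, and choose a mode $j'\notin\{1,j\}$, which exists because $d\ge3$. Given all modes except $j'$, the law of $y$ is $N(0,v)$, where $\E(v-1)^2\le3^d/r$. The total variation distance between $N(0,v)$ and $N(0,1)$ is at most $2|v-1|$. Since $(1-\pi)S_j$ is centered and does not depend on mode $j'$,
\[
\big|\E(1-\pi)S_j\1\{y\in B\}\big|\le2\,\E|S_j||v-1|\le2\cdot3^{d/2}/\sqrt r .
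\]
Summing over $j$ proves the claim.

Thus the two parts of the Jordan decomposition $\nu=\nu_+-\nu_-$ have equal mass, which is at most $\kappa$. Add the same point mass at $0$ to both so that each has mass $\kappa$, and normalize. This gives probability measures $\lambda_\pm$ with $\nu=\kappa(\lambda_+-\lambda_-)$.

Given $z$, draw $b$ from $\lambda_-$ with probability $\pi_+$, draw it from $\lambda_+$ with probability $\pi_-$, and otherwise set $b=y$. Then $\PP(b\ne y)\le\E\pi$. Since $\E\pi_\pm S=\pm\kappa$, for every $B$ we have
\[
\E\,S\,\1\{b\in B\}=\nu(B)+\kappa\lambda_-(B)-\kappa\lambda_+(B)=0 .
\]
Finally, let a uniformly random mode play the role of mode $1$. This preserves the last identity, because $S$ and $y$ are invariant under permutations of the modes. The channel is now symmetric and $\E[S\mid b]=0$, so $g=0$ in Lemma~\ref{lem:sym}. Hence Lemma~\ref{lem:ld}(ii) applies with $p=\min(d,4)$.
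\end{proof}

\begin{remark}[Recovery implies detection]\label{rem:detect}
For a symmetric channel, sign flips and permutations give $\E[\operatorname{sign}(b)\tA\mid U_1,\dots,U_d]=\chi\tX^*$, where $\chi=\E\,y\operatorname{sign}(b)$. For our three channels, $\chi\ge\E|y|-o(1)$ as $r\to\infty$, so $\chi>0$ for large $r$ by \eqref{eq:pz}. Suppose an algorithm returns a unit tensor $\widehat\tX$ with $\ip{\widehat\tX}{\tX^*}\ge c$ with probability $1-o(1)$. Average $\operatorname{sign}(b_i)\ip{\tA_i}{\widehat\tX}$ over $\lceil\sqrt n\rceil$ additional rows. By Chebyshev's inequality, with probability $1-o(1)$ this average is at least $c\chi-o(1)$ under $\mathsf P$ and is $o(1)$ under $\mathsf Q$. So the algorithm distinguishes the two laws.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:concl}

Trimmed face-splitting measurements allow uniform polynomial-time recovery from $O(nr^2+r^{d+1})$ rows. This advantage over dense measurements rests on a weak correlation between the size of a response and the factors of its row. In the low-degree model, the corruption needed to erase the advantage has order $r^{-1/2}$ for noise and $(r\ln r)^{-1/2}$ for outliers, and SpecTIHT succeeds up to both levels.

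Several questions remain. Our lower bounds keep $r$ fixed, so they do not show whether the term $r^{d+1}$ is needed. For $d\ge5$, we have shown that outliers force about $n^2$ measurements, and we do not know whether they force $n^{d/2}$. Two-point laws need a different subspace step. Finally, we have neither optimized the constants nor run experiments, so the behavior of the method at moderate sizes is untested.

\end{document}
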